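# Attainable Limits of Fejer Processes with Diminishing Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which limits can be imposed on a Fejer process by a diminishing shift of the argument, chosen without knowledge of the operator or of its attracting set. The space is finite-dimensional, the operators are locally strongly Fejer, and the attracting sets are convex and compact. Convergence is required for all bounded trajectories and must tolerate evaluation errors, however small. In this setting a necessary and sufficient condition is obtained for an arbitrary prescribed subset of each attracting set. A rule that prescribes a single point is attainable if and only if it is continuous along decreasing sequences of sets and satisfies Nash's independence axiom. It is attainable by a disturbance depending only on the iteration number and the current state, from any starting index, if and only if it is continuous in the same sense and local. One explicit disturbance then always works. As an application, a continuous objective function can be minimized over every attracting set, in the sense of limit points, if and only if it is quasiconvex.

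**Keywords:** Fejer processes, diminishing disturbances, attractants, selection rules, independence of irrelevant alternatives, quasiconvex optimization.

## INTRODUCTION

A Fejer process [1] finds some point of a convex set $V$, and which point it finds depends on the operator $F$ and the initial state. Nurminski [2] showed that a shift $z^s\to0$ in the recurrence $x^{s+1}=F(x^s+z^s)$ preserves attraction to $V$. He also showed that shifts along a suitable vector field, called an attractant, direct the process to a distinguished subset of $V$. The same field, for example a negative subgradient, serves all operators and all sets $V$.

Other sufficient conditions of this kind come from Halpern's iteration [3], hybrid steepest descent [4], and the method of Hishinuma and Iiduka [5] for quasiconvex functions satisfying a Hölder condition. Superiorization [6] uses summable shifts to improve a feasible point. The negative results closest to our subject concern a particular gradient disturbance [7], or the accuracy of zero-respecting methods after a prescribed number of steps [8].

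This paper treats the converse question: *which points of the attracting set can be singled out by any diminishing disturbance whatsoever?* The disturbance may be discontinuous and may use the whole past of the process. It must work on the bounded trajectories of all locally strongly Fejer operators, and it must tolerate positive evaluation errors, whose size it may itself prescribe. Theorem 1 gives an exact criterion for arbitrary target subsets. Theorem 2 gives one for single-point targets and disturbances without memory. These two classes are different, and even the second contains rules that no single locally bounded strong attractant describes. Theorem 3 applies the results to optimization. To our knowledge, no such criteria have been given before.

Several ideas are borrowed. The independence axiom is Nash's [9]; its relation to optimization over convex sets was studied by Peters and Wakker [10]. The necessity proof adapts the locking sequences of inductive inference [11], including the choice of the first such sequence [12]. Reading a Fejer step as a cutting plane is standard [13]. The disturbance in Theorem 2 extends the ball-proximal step [14] to rules that need not come from an objective function, and its convergence proof uses exit times as in [2].

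## 1. NOTATION AND DEFINITIONS

Let $E$ be a finite-dimensional Euclidean space and $\mathcal K$ the family of its nonempty convex compact subsets. We write $B(x,r)$ for a closed ball, $\rho(x,V)$ for the distance to $V$, $\Pi_V$ for the projector, and $V^\varepsilon=\{x:\rho(x,V)\le\varepsilon\}$. The notation $V_n\downarrow V$ means that $V_{n+1}\subset V_n$ and $\bigcap V_n=V$. Inclusions need not be strict.

**Definition 1** (see [2]). An operator $F:E\to E$ is *locally strongly Fejer* with respect to $V\in\mathcal K$ if $\|F(x)-v\|\le\|x-v\|$ for all $x\in E$ and $v\in V$, and every point outside $V$ has a neighborhood on which $\|F(x)-v\|\le\alpha\|x-v\|$ for some $\alpha<1$ and all $v\in V$.

Continuity of $F$ is not needed below. All the necessity proofs use only *parallel projection operators*

$$F=\sum_i w_i\Pi_{W_i},\qquad w_i>0,\quad \sum_iw_i=1, \tag{1}$$

where the finitely or countably many sets $W_i\in\mathcal K$ lie in a common ball and $V=\bigcap W_i\neq\emptyset$. Such an operator is nonexpansive and has bounded range. It is locally strongly Fejer with respect to $V$, because

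$$\|F(x)-v\|^2\le\|x-v\|^2-\sum_iw_i\,\rho(x,W_i)^2,\qquad v\in V.$$

**Definition 2.** A *strategy* assigns to each finite list of states $x^0,\dots,x^s$ a disturbance $z^s\in E$ and a tolerance $\delta_s\in(0,1]$. A *$V$-trajectory* of the strategy is a sequence with arbitrary initial state such that

$$\|x^{s+1}-F(y^s)\|\le\delta_s,\qquad y^s=x^s+z^s, \tag{2}$$

for all $s$ and some fixed operator $F$ that is locally strongly Fejer with respect to $V$. We require that $z^s\to0$ and $\delta_s\to0$ along every bounded trajectory.

A *feedback* is a strategy in which $z^s$ and $\delta_s$ depend only on $s$ and $x^s$, and whose trajectories are allowed to start at any index.

**Definition 3.** A *target* $Z$ assigns a nonempty subset $Z(V)\subset V$ to every $V\in\mathcal K$. A *rule* is a single-valued target. A strategy *attains* $Z$ if, for every $V\in\mathcal K$, every bounded $V$-trajectory converges to a point of $Z(V)$.

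The restriction to bounded trajectories is the same as in [2]. It is automatic for operators (1). For the strategies constructed below, it is also automatic whenever $F$ is nonexpansive. Indeed, take a large sphere centered at $v\in V$. Comparing an exterior point $x$ with the point where $[v,x]$ crosses the sphere gives $\|F(x)-v\|\le\|x-v\|-c$ with a constant $c>0$.

The criteria involve three properties of a rule $\sigma$. All sets in them belong to $\mathcal K$.

**Condition C** (continuity from above). If $V_n\downarrow V$, then $\sigma(V_n)\to\sigma(V)$.

**Condition N** (Nash's independence). If $\sigma(W)\in V\subset W$, then $\sigma(V)=\sigma(W)$.

**Condition L** (locality). If $W$ coincides with $V$ in a neighborhood of $\sigma(V)$, then $\sigma(W)=\sigma(V)$.

We also need a way of choosing points from closed sets. Fix a continuous surjection $\kappa:[0,\infty)\to E$. For a nonempty closed set $A$, let $m(A)=\kappa(\min\kappa^{-1}(A))$ be the first point of this curve in $A$. For closed sets,

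$$A_n\downarrow A\ne\emptyset\quad\text{implies}\quad m(A_n)\to m(A). \tag{3}$$

Indeed, the parameters of $m(A_n)$ are nondecreasing, do not exceed that of $m(A)$, and have their limit in $\kappa^{-1}(A)$.

**Lemma 1.** *Let $a_s\ge0$ and $\limsup(a_{s+1}-a_s)\le0$. Suppose that for each $\varepsilon>0$ there are $\gamma_s\ge0$ with $\sum\gamma_s=\infty$ such that $a_{s+1}\le a_s-\gamma_s$ whenever $s$ is large and $a_s\ge\varepsilon$. Then $a_s\to0$.*

**Proof.** The sequence falls below $\varepsilon$ infinitely often. After a sufficiently late such index it cannot exceed $2\varepsilon$. ∎

The next statement is essentially [2, Theorem 1] with errors included.

**Lemma 2.** *Along a bounded $V$-trajectory, $\rho(x^s,V)\to0$ and $x^{s+1}-x^s\to0$.*

**Proof.** Put $a_s=\rho(x^s,V)$, so that $a_{s+1}\le a_s+\|z^s\|+\delta_s$. Given $\varepsilon>0$, compactness provides one $\alpha<1$ such that $\rho(F(y^s),V)\le\alpha\rho(y^s,V)$ whenever $\rho(y^s,V)\ge\varepsilon/2$. Lemma 1 applies with $\gamma_s=(1-\alpha)\varepsilon/2$. The second assertion follows from $\|F(y)-y\|\le2\rho(y,V)$. ∎

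## 2. LIMITS ATTAINABLE BY ARBITRARY DIMINISHING DISTURBANCES

We first show that there are two things a strategy cannot detect: whether the attracting set will later turn out to be smaller, and whether points away from the limit belong to it. Call a trajectory *regular* if it satisfies (2) for an operator (1) with $\delta_s/2$ in place of $\delta_s$. Regular trajectories are bounded.

**Lemma 3.** *For any strategy, one can assign a point $\psi(W_1,\dots,W_k)$ to each finite sequence $W_1\supset\dots\supset W_k$ in $\mathcal K$ so that:*

*(i) $\psi(W_1,\dots,W_k)$ is a limit point of a bounded $W_k$-trajectory;*

*(ii) whenever $W_k\downarrow V$, there are a regular $V$-trajectory and indices $t_1<t_2<\cdots$ with $\|x^{t_k}-\psi(W_1,\dots,W_k)\|\le1/k$.*

**Proof.** We construct a convex combination $G_k$ of $\Pi_{W_1},\dots,\Pi_{W_k}$ with positive weights, and states $x^0,\dots,x^{t_k}$, such that

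$$\|x^{s+1}-G_k(y^s)\|<\delta_s/2,\qquad s<t_k. \tag{4}$$

Every choice at stage $k$ will depend only on $W_1,\dots,W_k$.

Start with $x^0=0$, $t_0=0$, $\eta_1=1$, and $G_1=\Pi_{W_1}$. For $k\ge2$, put

$$G_k=(1-\eta_k)G_{k-1}+\eta_k\Pi_{W_k}.$$

Here $\eta_k\in(0,2^{-k}]$ is so small that the finitely many strict inequalities (4) with $s<t_{k-1}$ remain valid for $G_k$.

At each stage $k\ge1$, continue the states already constructed by $x^{s+1}=G_k(y^s)$ for $s\ge t_{k-1}$. This gives a bounded $W_k$-trajectory. Let $\psi(W_1,\dots,W_k)$ be one of its limit points. Choose $t_k>t_{k-1}$ with $x^{t_k}$ within $1/k$ of this point, and discard the later states. This proves (i) and (4).

For an infinite sequence $W_k\downarrow V$, the operators $G_k$ converge uniformly to $F=\sum w_i\Pi_{W_i}$, where $w_i=\eta_i\prod_{j>i}(1-\eta_j)>0$ and $\sum w_i=1$. Letting $k\to\infty$ in (4) for each fixed $s$ proves (ii). ∎

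**Lemma 4.** *Suppose that a regular $W$-trajectory converges to $x^*$, and that $x^*\in V\subset W$ with $V\in\mathcal K$. Then it is also a $V$-trajectory.*

**Proof.** Let $F=\sum w_i\Pi_{W_i}$ be its operator. For $j\ge1$, put $F_j=\sum_i w_i\Pi_{W_i\cap V^{1/j}}$. If $\|y-x^*\|\le1/j$, then $\Pi_{W_i}(y)\in B(x^*,1/j)\subset V^{1/j}$ for all $i$, and hence $F_j(y)=F(y)$.

Since $y^s\to x^*$, for each $j$ we have $F_j(y^s)\ne F(y^s)$ for only finitely many $s$. We can therefore choose $\eta_j\in(0,2^{-j-1}]$ such that

$$\eta_j\|F_j(y^s)-F(y^s)\|\le2^{-j-1}\delta_s\quad\text{for all }s.$$

The operator $F'=(1-\sum\eta_j)F+\sum\eta_jF_j$ has the form (1), and the intersection of its sets is $V$. Moreover, $\|F'(y^s)-F(y^s)\|\le\delta_s/2$. Thus (2) holds for $F'$. ∎

**Theorem 1.** *A target $Z$ is attainable if and only if there is a rule $\tau$ that satisfies Condition C and, for all $V,W\in\mathcal K$,*

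$$\tau(W)\in V\subset W\quad\text{implies}\quad\tau(W)\in Z(V). \tag{5}$$

*In that case, for any prescribed $\lambda_s\in(0,1]$ with $\lambda_s\to0$ and $\sum\lambda_s=\infty$, the target is attained by a strategy with $\|z^s\|\le\lambda_s$ and $\delta_s=\lambda_s^2$.*

**Proof.** *Necessity.* Let a strategy attain $Z$. Different $V$-trajectories may have different limits, so we must choose among them consistently as $V$ varies.

A *chain* is a finite decreasing sequence $\pi=(W_1,\dots,W_k)$ of polytopes whose vertices are rational in a fixed basis. Enumerate the chains. Call $\pi$ *admissible for $V$* if $V\subset\operatorname{int}W_k$; the empty chain is always admissible. Call a nonempty admissible chain *$j$-locking for $V$* if $W_k\subset V^{1/j}$ and

$$\|\psi(\pi')-\psi(\pi)\|\le1/j \tag{6}$$

for every extension $\pi'$ of $\pi$ that is admissible for $V$.

Every admissible chain has a $j$-locking proper extension. To see this, first append a polytope contained in $V^{1/j}$, keeping the chain admissible. Suppose that neither the resulting chain nor any of its admissible extensions is $j$-locking. Then we can extend it indefinitely so that $\psi$ changes by more than $1/j$ infinitely often. Lemma 3(ii) gives a bounded trajectory that does not converge, a contradiction.

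Let $\pi_0(V)$ be empty. Let $\pi_j(V)$ be the first chain in the enumeration that properly extends $\pi_{j-1}(V)$ and is $j$-locking for $V$. These chains are initial parts of one sequence $W_k\downarrow V$. Define $\tau(V)$ as the limit of the regular $V$-trajectory that Lemma 3(ii) assigns to this sequence. Lemma 4 gives (5). Since $\psi(W_1,\dots,W_k)\to\tau(V)$, inequality (6) gives

$$\|\tau(V)-\psi(\pi_j(V))\|\le1/j. \tag{7}$$

Now let $V_n\downarrow V$. A chain admissible for some $V_n$ is admissible for $V$. A chain admissible for $V$ is admissible for all $V_n$ with $n$ large. Hence a chain that is $j$-locking for $V$ is $j$-locking for all $V_n$ with $n$ large.

If a nonempty chain is not $j$-locking for $V$, then it is inadmissible, or its last polytope has a point outside $V^{1/j}$, or one particular admissible extension violates (6). Each of these failures persists for $V_n$ with $n$ large.

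Only finitely many chains precede $\pi_j(V)$ in the enumeration. Induction on $j$ therefore shows that $\pi_j(V_n)=\pi_j(V)$ for all large $n$. By (7), $\limsup\|\tau(V_n)-\tau(V)\|\le2/j$ for every $j$. This is Condition C.

*Sufficiency.* Put $\delta_s=\lambda_s^2$. From the past states form the decreasing closed sets

$$A_s=\{v:\ \|x^{t+1}-v\|\le\|y^t-v\|+\delta_t\ \text{ for all }t<s\},$$

$$D_s=\{g:\ \|g\|=1,\ \langle g,x^{t+1}-y^t\rangle\ge-\delta_t\ \text{ for all }t<s\}.$$

Along a $V$-trajectory, $V\subset A_s$. If $v_n\in A_s$ and $\|v_n\|\to\infty$, every limit point of $v_n/\|v_n\|$ lies in $D_s$. Thus $A_s$ is compact when $D_s$ is empty.

If $D_s\neq\emptyset$, put $z^s=\lambda_sm(D_s)$. Otherwise put

$$P_s=\operatorname{conv}A_s,\qquad p^s=\tau(P_s),\qquad z^s=\mu_s(p^s-x^s),\qquad \mu_s=\frac{\lambda_s}{1+\|p^s-x^s\|}.$$

On lists of states for which $A_s$ is empty, which belong to no trajectory, take $z^s=0$.

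Consider a bounded $V$-trajectory. If all $D_s$ were nonempty, then (3) would give $m(D_s)\to g\in\bigcap D_s$. For large $s$ we would have

$$\langle g,x^{s+1}-x^s\rangle\ge\lambda_s\langle g,m(D_s)\rangle-\lambda_s^2\ge\lambda_s/2,$$

contrary to boundedness.

So, from some index on, the sets $P_s\in\mathcal K$ are defined and decrease to a set $P\supset V$. By Condition C, $p^s\to p=\tau(P)$. For large $s$ and a constant $M$,

$$\|x^{s+1}-v\|^2-\|y^s-v\|^2\le M\delta_s,\qquad v\in A_{s+1}.$$

The left-hand side is affine in $v$. The inequality therefore holds on $P_{s+1}$, and in particular at $p$. It follows that

$$\|x^{s+1}-p\|^2\le(1-\mu_s)\|x^s-p\|^2+\mu_s\|p^s-p\|^2+M\lambda_s^2.$$

The ratios $\mu_s/\lambda_s$ are bounded away from zero, so $\sum\mu_s=\infty$ and the last two terms are $o(\mu_s)$. By Lemma 1, $x^s\to p$. By Lemma 2, $p\in V$. Thus $\tau(P)\in V\subset P$, and (5) gives $p\in Z(V)$. ∎

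The sets $P_s$ need not shrink to $V$. The process learns only enough about $V$ to make $\tau(P)$ feasible.

When $Z$ is a rule $\sigma$, taking $V=W$ in (5) forces $\tau=\sigma$. This gives the following result.

**Corollary 1.** *A rule is attainable if and only if it satisfies Conditions C and N.*

Positive tolerances are essential here. In exact arithmetic, the shift $z^0=-x^0$ reveals whether $0\in V$. Given $a\ne0$, a strategy could then steer to $\Pi_V(a)$ if $0\in V$ and to $\Pi_V(0)$ otherwise. This rule violates Condition N on the pair $[a/2,a]\subset[0,a]$.

## 3. DISTURBANCES DETERMINED BY THE CURRENT STATE

A feedback cannot store cutting planes. It turns out that it suffices to apply the rule to a small ball around the current state. The proof rests on the following geometric facts.

**Lemma 5.** *Let a rule $\sigma$ satisfy Condition C.*

*(i) If $V,W_n\in\mathcal K$, $V\subset W_n\subset V^{\varepsilon_n}$, and $\varepsilon_n\to0$, then $\sigma(W_n)\to\sigma(V)$.*

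*If $\sigma$ also satisfies Condition L, then:*

*(ii) it satisfies Condition N;*

*(iii) for $x^*=\sigma(V)$, $a\in V\setminus\{x^*\}$, and $u=(a+x^*)/2$, we have $\sigma([q,u])\ne q$ for all $q\in E$ sufficiently close to $a$.*

**Proof.** (i) By Condition C, choose $\theta_n\in(0,1/n)$ with $\|\sigma(W_n^{\theta_n})-\sigma(W_n)\|\le1/n$. We have $V^{\theta_n}\subset W_n^{\theta_n}\subset V^{\varepsilon_n+\theta_n}$. Hence every subsequence of $\{W_n^{\theta_n}\}$ has a further subsequence decreasing to $V$, and Condition C applies to it.

(ii) Let $\sigma(W)\in V\subset W$. The sets $W\cap V^{1/n}$ coincide with $W$ near $\sigma(W)$, so $\sigma$ takes the value $\sigma(W)$ on each of them. They decrease to $V$, and Condition C gives $\sigma(V)=\sigma(W)$.

(iii) By (ii), $\sigma([a,x^*])=x^*$. The segments $[a,u]$ and $[a,x^*]$ coincide near each point of $[a,u)$, so Condition L forces $\sigma([a,u])=u$.

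Suppose that $q_n\to a$ and $\sigma([q_n,u])=q_n$. Put

$$T_n=\operatorname{conv}\{a,q_n,u\},\qquad T_n'=\operatorname{conv}\{a,q_n,x^*\}.$$

By (i), $\sigma(T_n)\to u$ and $\sigma(T_n')\to x^*$. For large $n$ we have $\sigma(T_n)\notin[q_n,u]$, since otherwise (ii) would give $\sigma(T_n)=q_n$.

The set $T_n'$ is the union of $T_n$ and the closed set $\operatorname{conv}\{q_n,u,x^*\}$. For large $n$ these two sets meet exactly in $[q_n,u]$, also when the points are collinear. Thus $T_n'$ coincides with $T_n$ near $\sigma(T_n)$. Condition L gives $\sigma(T_n')=\sigma(T_n)$, and in the limit $u=x^*$, a contradiction. ∎

Below, the numerical parameters satisfy

$$0<\lambda_s\le r_s\to0,\qquad\sum\lambda_sr_s=\infty,\qquad\delta_s=o(\lambda_sr_s). \tag{8}$$

Any positive $\lambda_s\to0$ with $\sum\lambda_s=\infty$ is allowed: by the Abel–Dini theorem, one may take $r_s=\max\{\lambda_s,(\lambda_0+\dots+\lambda_s)^{-1}\}$.

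**Theorem 2.** *A rule $\sigma$ is attainable by a feedback if and only if it satisfies Conditions C and L. In that case, under (8), it is attained by*

$$z^s=\frac{\lambda_s}{r_s}\bigl(\sigma(B(x^s,r_s))-x^s\bigr). \tag{9}$$

**Proof.** *Necessity.* Condition C follows from Corollary 1. Let $W$ coincide with $V$ in a ball centered at $x^*=\sigma(V)$. Both $\Pi_V$ and $\Pi_W$ map this ball into itself, so they agree on it. The sequence $x^{s+1}=\Pi_V(y^s)$ is a bounded $V$-trajectory, and hence $x^s,y^s\to x^*$. A tail of it is therefore a $W$-trajectory of the feedback. Thus $\sigma(W)=x^*$.

*Sufficiency.* Consider a bounded $V$-trajectory of (9). By Lemma 2, its limit points lie in $V$. Put $x^*=\sigma(V)$ and $q^s=\sigma(B(x^s,r_s))$.

Let $x^{n_k}\to a\neq x^*$, and put $u=(a+x^*)/2\in V$. By Lemma 5(iii), there is $\varepsilon>0$ such that $\sigma([q^s,u])\ne q^s$ whenever $s$ is large and $x^s\in B(a,\varepsilon)$.

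For such $s$, no nondegenerate initial part $[q^s,q^s+t(u-q^s)]$ of the segment lies in $B(x^s,r_s)$. Otherwise Condition N would select $q^s$ from that part, and Condition L would select it from the whole segment. Consequently,

$$\|q^s-x^s\|=r_s,\qquad\langle q^s-x^s,u-q^s\rangle\ge0.$$

Thus $\|z^s\|=\lambda_s$ and $\langle z^s,u-x^s\rangle\ge\lambda_sr_s$. By the Fejer property and (8), for all large $s$ with $x^s\in B(a,\varepsilon)$,

$$\|x^{s+1}-u\|^2\le\|x^s-u\|^2-2\lambda_sr_s+\lambda_s^2+O(\delta_s)\le\|x^s-u\|^2-\tfrac12\lambda_sr_s. \tag{10}$$

Since $\sum\lambda_sr_s=\infty$, the trajectory cannot remain in $B(a,\varepsilon)$. For large $k$, let $m_k>n_k$ be the first index at which it is outside this ball. By (10), $\|x^s-u\|\le\|x^{n_k}-u\|$ for $n_k\le s\le m_k$, and the right-hand side tends to $\|a-x^*\|/2$.

Put $h(x)=\|x-x^*\|^2$. The identity $h(x)+\|x-a\|^2=2\|x-u\|^2+h(a)/2$ now yields

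$$\limsup_{k\to\infty}\ \max_{n_k\le s\le m_k}h(x^s)\le h(a),\qquad\limsup_{k\to\infty}h(x^{m_k})\le h(a)-\varepsilon^2. \tag{11}$$

If $\liminf h(x^s)$ were positive, the second inequality would fail for a subsequence realizing it. Hence $\liminf h(x^s)=0$.

Suppose that $\limsup h(x^s)>2c>0$. Then there are indices $n_k<l_k$, with $n_k\to\infty$, such that

$$h(x^{n_k})\le c,\qquad h(x^s)>c\ \text{ for } n_k<s\le l_k,\qquad h(x^{l_k})>2c.$$

By Lemma 2, $h(x^{n_k})\to c$. Passing to a subsequence, we may assume that $x^{n_k}\to a$ with $h(a)=c$. The first inequality in (11) gives $m_k<l_k$ for large $k$, so that $h(x^{m_k})>c$. This contradicts the second inequality. Thus $x^s\to x^*$. ∎

For $\lambda_s=r_s$ and exact evaluations, the process is simply

$$x^{s+1}=F\bigl(\sigma(B(x^s,r_s))\bigr),\qquad r_s\to0,\quad\sum r_s^2=\infty.$$

Every rule attainable by some feedback is thus the limit of the bounded trajectories of this one scheme.

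**Corollary 2.** *A rule that is continuous in the Hausdorff metric is attainable if and only if it satisfies Condition N. It is then attainable by a feedback.*

**Proof.** Condition C is automatic, so it suffices to derive L from N. Let $W$ coincide with $V$ in $B(x^*,r)$, where $x^*=\sigma(V)$. For $0\le t\le1$, put $W_t=x^*+t(W-x^*)\subset W$. If $\sigma(W_t)\in B(x^*,r)$, then the segment $[x^*,\sigma(W_t)]$ lies in both $V$ and $W_t$, and Condition N gives $\sigma(W_t)=x^*$. The continuous path $\sigma(W_t)$ starts at $x^*$ and therefore never leaves it. ∎

**Corollary 3.** *If $\dim E\ge2$, no attainable rule commutes with all translations.*

**Proof.** Let $\sigma$ be such a rule and $x=\sigma(V)$. If $x\pm d\in V$ with $d\neq0$, Condition N selects $x$ from both $[x-d,x]$ and its translate $[x,x+d]$, which is impossible. So $\sigma$ always selects extreme points.

Let $D$ be the set of unit vectors $d$ with $\sigma([0,d])=d$. Since $[-d,0]$ is a translate of $[0,d]$, the sets $D$ and $-D$ partition the unit sphere. If $d_n\in D$ and $d_n\to d$, the point selected from $\operatorname{conv}\{0,d,d_n\}$ is extreme and, by Condition N, is not $0$. It tends to $d$, so $d\in D$ by Lemma 5(i). Thus $D$ and $-D$ are closed, although the sphere is connected. ∎

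In particular, no strategy attains the centroid, the Steiner point, or the center of the smallest ball containing $V$.

The next two examples show that memory is stronger than feedback, and that feedback is not exhausted by attractants.

**Example 1.** Fix $a\ne0$. Let $\sigma(V)=a$ if $a\in V$, and $\sigma(V)=\Pi_V(0)$ otherwise. Conditions C and N hold. Condition L fails for $V=[0,a/2]$ and $W=[0,a]$. This rule is attainable, but not by a feedback.

Recall from [2] that a point-to-set mapping $\Phi$ is a *strong attractant* of $x^*\in V$ if each point of $V\setminus\{x^*\}$ has a neighborhood on which $\langle g,x^*-x\rangle\ge\delta$ for some $\delta>0$ and all $g\in\Phi(x)$.

**Example 2.** In $\mathbb R^2$, let $e=(1,0)$. Let $\sigma(V)$ be the point of least norm among the minimizers of $\|x\|+\|x-e\|$ on $V$. Condition L holds because local minima of convex problems are global. If $V$ meets $[0,e]$, then $\sigma(V)=\Pi_{V\cap[0,e]}(0)$. Otherwise the minimizer is unique, since the level curves are ellipses. Condition C follows in both cases, so (9) attains $\sigma$.

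However, no locally bounded $\Phi$ with nonempty values is a strong attractant of $\sigma(V)$ for all $V$. Take $x_n=(1/4,1/n)$ and $g_n\in\Phi(x_n)$. From $[0,1]\times\{1/n\}$ the rule selects $(1/2,1/n)$, which requires $\langle g_n,e\rangle>0$. From $[0,e]$ it selects $0$, which requires $\langle g_n,-x_n\rangle\ge\delta>0$ for large $n$. Together these give $\|g_n\|\ge n\delta$.

## 4. APPLICATION: MINIMIZATION OF NONCONVEX FUNCTIONS OVER THE ATTRACTING SET

For a lower semicontinuous $f:E\to\mathbb R$ and $\varepsilon\ge0$, put

$$Z_\varepsilon(V)=\{x\in V:\ f(x)\le\min_Vf+\varepsilon\}.$$

For $Z_0$ we ask, as in [2], only that all limit points be optimal. Normals to strict sublevel sets are a standard tool for this problem. They are used in [15] for upper semicontinuous functions with exact projections, and in [5] for continuous functions under a Hölder condition with firmly nonexpansive operators in Hilbert space. In our finite-dimensional setting, lower semicontinuity and Definition 1 suffice. For continuous functions, quasiconvexity cannot be weakened by any choice of disturbance.

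**Theorem 3.** *Let $f:E\to\mathbb R$ be lower semicontinuous.*

*(i) For every $\varepsilon>0$, the target $Z_\varepsilon$ is attainable.*

*(ii) If $f$ is quasiconvex, there is a feedback such that, for every $V\in\mathcal K$, all limit points of bounded $V$-trajectories belong to $Z_0(V)$.*

*(iii) If $f$ is continuous and not quasiconvex, then for every strategy there are a segment $V$ and a bounded $V$-trajectory with a limit point outside $Z_0(V)$.*

**Proof.** (i) Put

$$k(V)=\bigl\lceil\varepsilon^{-1}\min_Vf\bigr\rceil,\qquad\sigma(V)=m\bigl(V\cap\{f\le k(V)\varepsilon\}\bigr)\in Z_\varepsilon(V).$$

If $\sigma(W)\in V\subset W$, then $k(V)=k(W)$, and the definition of $m$ gives $\sigma(V)=\sigma(W)$. If $V_n\downarrow V$, then $\min_{V_n}f$ increases to $\min_Vf$ by lower semicontinuity. Hence $k(V_n)=k(V)$ for large $n$, and (3) gives Condition C. Corollary 1 applies.

(ii) Assume (8). The set $S_s=\{v:f(v)<\min_{B(x^s,r_s)}f\}$ is convex and disjoint from $B(x^s,r_s)$. If it is empty, put $z^s=0$. Otherwise let $z^s$ have length $\lambda_s$ and point from $x^s$ to its projection onto the closure of $S_s$. Then

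$$\langle z^s,v-x^s\rangle\ge\lambda_sr_s,\qquad v\in S_s.$$

Consider a bounded $V$-trajectory, write $Z=Z_0(V)$, and fix $\theta>0$. We claim that $Z\subset S_s$ whenever $s$ is large and $\rho(x^s,Z)\ge\theta$. Otherwise, along a subsequence, there are points $q^s\in B(x^s,r_s)$ with $f(q^s)\le\min_Vf$ that converge to a point $a$ with $\rho(a,Z)\ge\theta$. Lemma 2 gives $a\in V$, and lower semicontinuity then gives $a\in Z$, a contradiction.

For these $s$, estimate (10) holds with $u=\Pi_Z(x^s)$. Lemma 1, applied to $\rho(x^s,Z)^2$, proves the assertion.

(iii) There is a line, which we identify with $\mathbb R$, containing points $a<0<b$ with $f(0)>\max\{f(a),f(b)\}$. Choose strictly increasing levels $\ell_k\to\ell$ with

$$\max\{f(a),f(b)\}<\ell_1<\ell<f(0).$$

Let $a_k<0<b_k$ be the points nearest to $0$ on each side at which $f=\ell_k$. Then $f>\ell_k$ on $(a_k,b_k)$, the points $a_k$ increase to some $a_*<0$, and the points $b_k$ decrease to some $b_*>0$. Also $f(a_*)=f(b_*)=\ell$.

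Put $W_k=[a_k,b_{k+1}]$ for odd $k$ and $W_k=[a_{k+1},b_k]$ for even $k$. Then $W_k\downarrow V=[a_*,b_*]$. The unique minimizer on $W_k$ is $a_k$ for odd $k$ and $b_k$ for even $k$.

Suppose that the assertion fails for some strategy. By Lemma 3(i), $\psi(W_1,\dots,W_k)$ is the minimizer on $W_k$. By Lemma 3(ii), some bounded $V$-trajectory has both $a_*$ and $b_*$ as limit points. By Lemma 2, it travels between them with steps and distance to $V$ tending to zero, so $0$ is also a limit point. But $f(0)>\ell\ge\min_Vf$, a contradiction. ∎

These results describe what the information in a trajectory makes possible; they give no bounds on cost. In particular, evaluating the rule in Theorem 3(i) is itself a global optimization problem over a known set. We have not characterized the set-valued targets attainable by a feedback, nor general targets for which only the limit points are prescribed.
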